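# A SHORT PROOF OF A WEIGHTED GLIVENKO-CANTELLI THEOREM, WITH A STRONG LAW FOR L-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $0<p<2$, Bose showed that under three conditions on a monotone or symmetric weight, the weighted distance between the uniform empirical distribution function and the identity is $o(n^{(1-p)/p})$ almost surely. We give a short proof from Doob's $L^2$ inequality. We also derive his general strong law for L-statistics, with one of its three hypotheses removed.

**Key Words and Phrases:** Weighted empirical process, Marcinkiewicz-Zygmund law, Doob's inequality, L-statistics.

**AMS Subject Classification:** 60F15, 60G44, 62G30.

## 1. Introduction.

Let $\Gamma_n$ be the empirical distribution function of $n$ independent uniform variables, and let $0<p<2$. Bose (1996, Theorem 1) gave conditions on a weight $h$ under which

$$\rho_h(\Gamma_n,I):=\sup_{0<t<1}\frac{|\Gamma_n(t)-t|}{h(t)}=o(n^{(1-p)/p})\quad\text{almost surely.}\tag{1}$$

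This is a uniform version of the Marcinkiewicz-Zygmund strong law. His proof treats small $t$ by a convergence criterion for random series and Kronecker's lemma. For the remaining $t$ it quotes the weighted law of the iterated logarithm of James (1975), a considerably deeper result than (1).

The case $p=1$ appears in Wellner (1977a), and Mason (1981) gave almost sure bounds for power weights. The closest earlier result is Theorem 7.3(3) of Andersen, Giné and Zinn (1988), which we quote from Zähle (2014, Section 4): for $1\le p<2$ and U-shaped $1/h$, (1) is equivalent to $\int_0^1h^{-p}<\infty$. It arises there as an application of a general limit theory for empirical processes under bracketing conditions.

We show that Bose's hypotheses imply this integrability, and we prove directly that it suffices, together with boundedness of $t/h(t)$ when $p<1$. The proof truncates the weight and estimates a single maximum. That maximum controls the process where the weight is not truncated. Since the process has jumps of size at least one, it also shows that no observation falls where the weight is truncated. We need no law of the iterated logarithm, exponential bound, symmetrization, bracketing or previously known strong law. The one result quoted is the following (Revuz and Yor (1999, Chapter II, Section 1)).

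*Doob's inequality.* If $(Z_s,\ s\le T)$ is a nonnegative submartingale, either with finitely many indices or right continuous on $[0,T]$, then $E\sup_sZ_s^2\le4EZ_T^2$.

The ingredients of our Lemma 1 are classical. For a fixed sample size, inequalities of this kind go back to Birnbaum and Marshall (1961) and Pyke and Shorack (1968); see also Wellner (1977b). Applying Doob's inequality once in each of two parameters is Cairoli's (1970) device. Truncation at $n^{1/p}$ is standard in the scalar strong law. Our contribution is the resulting proof.

Section 2 proves Bose's Theorem 1, and Section 3 deduces his Theorem 2 on L-statistics. His separate propositions on smooth weight functions are not considered.

## 2. The Weighted Glivenko-Cantelli Theorem.

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(0,1)$, and put

$$S_n(t)=n(\Gamma_n(t)-t)=\sum_{i=1}^n(1\{\xi_i\le t\}-t).$$

Write $\mathcal H^+$ for the nonnegative, nondecreasing continuous functions on $[0,1]$. Write $\mathcal H$ for the functions that are symmetric about $1/2$ and agree on $[0,1/2]$ with a member of $\mathcal H^+$. We denote Lebesgue measure by $|\cdot|$ and set $\ell(t)=\log\log\frac1{t(1-t)}$, so that $\ell\ge\log\log4>0$.

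**THEOREM 1** (Bose). *Let $0<p<2$ and $h\in\mathcal H^+\cup\mathcal H$. Suppose that numbers $\theta_n\in(0,1)$ and $q_n\in(0,1]$, and a positive function $w$ with*

$$\int_0^1\frac{w^2(t)}{\ell(t)}\,dt<\infty,\tag{2}$$

*satisfy*

$$\text{(A1)}\qquad\sup_{0<t\le\theta_n}t/h(t)=o(n^{(1-p)/p}),$$

$$\text{(A2)}\qquad n^{-1/2}(\log\log n)^{1/2}\sup_{\theta_n\le t<1}[w(t)h(t)]^{-1}=o(n^{(1-p)/p}),$$

$$\text{(A3)}\qquad\sum_{n=1}^\infty n^{-q_n/p}\int_0^{\theta_n}h(t)^{-q_n}\,dt<\infty.$$

*Then (1) holds.* □

Bose's two alternatives in (A3) are $q_n\equiv1$ and $0<q_n<1$. He also assumes that $\theta_n$ decreases and that $w$ satisfies monotonicity and boundedness conditions, none of which we need. His integral condition is printed with the undefined factor $\log\log(t(1-t))$. Condition (2) is the one in the theorem of James that he applies. The other possible reading, $\int w^2\ell<\infty$, implies (2) and is therefore also covered.

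**Lemma 1.** *If $f\ge0$ is bounded, continuous and nonincreasing on $(0,1/2]$, then*

$$E\max_{n\le N}\ \sup_{0<t\le1/2}f(t)^2S_n(t)^2\le32N\int_0^{1/2}f(t)^2\,dt.$$

**Proof.** For $0\le a\le1/2$, let $D(a)=\max_{n\le N}\sup_{0\le t\le a}S_n(t)^2$. Since $P(\xi_i>t\mid\xi_i>s)=(1-t)/(1-s)$ for $s<t<1$, the process

$$\frac{S_N(t)}{1-t}=N-\sum_{i=1}^N\frac{1\{\xi_i>t\}}{1-t}$$

is a right continuous martingale in $t$. Its second moment at $a$ is $Na/(1-a)\le2Na$, so Doob's inequality gives $E\sup_{t\le a}S_N(t)^2\le8Na$. Each $S_n(t)$ is also a martingale in $n$, so $\sup_{t\le a}|S_n(t)|$ is a submartingale in $n$. A second application gives $ED(a)\le32Na$.

Let $a(y)=|\{f^2>y\}|$. By monotonicity, $y<f(t)^2$ implies $t\le a(y)$. Hence, for all $n\le N$ and $0<t\le1/2$,

$$f(t)^2S_n(t)^2=\int_0^{f(t)^2}S_n(t)^2\,dy\le\int_0^\infty D(a(y))\,dy.$$

The right side has expectation at most $32N\int_0^\infty a(y)\,dy=32N\int_0^{1/2}f^2$. □

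From now on, let $\phi=1/h$ on $(0,1/2]$ and

$$V_n=\{t\in(0,1/2]:\phi(t)^p>n\}.$$

As $\phi$ is nonincreasing, $t\in V_n$ implies $(0,t]\subset V_n$.

**Proposition 1.** *Let $0<p<2$ and $h\in\mathcal H^+\cup\mathcal H$. Then (1) holds provided that*

$$\int_0^{1/2}\phi(t)^p\,dt<\infty\quad\text{and, if }p<1,\quad\sup_{0<t\le1/2}t\phi(t)<\infty.\tag{3}$$

**Proof.** It is enough to show that $\sup_{0<t\le1/2}\phi(t)|S_n(t)|=o(n^{1/p})$ almost surely. Indeed, $h(1-t)\ge h(t)$ for $t\le1/2$, and $S_n(1-t)=-S_n'(t-)$, where $S_n'$ is formed from the uniform variables $1-\xi_i$.

Let $N$ run through $1,2,4,\ldots$, and define

$$f_N=\min(N^{-1/p}\phi,\,1),\qquad M_N=\max_{n\le N}\ \sup_{0<t\le1/2}f_N(t)|S_n(t)|.$$

Because $p<2$, summing two geometric series gives, for $x=\phi(t)^p$,

$$\sum_NNf_N(t)^2=\sum_{N<x}N+x^{2/p}\sum_{N\ge x}N^{1-2/p}\le C_p\,x.$$

By Lemma 1, $E\sum_NM_N^2\le32C_p\int_0^{1/2}\phi^p<\infty$. Thus $M_N\to0$ almost surely.

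Suppose that $M_N<1/2$ and $n\le N$. Off $V_N$ we have $N^{-1/p}\phi|S_n|\le M_N$. On $V_N$ we have $f_N=1$, and so $|S_n|<1/2$. But $S_n$ jumps by at least one at each of $\xi_1,\ldots,\xi_n$. None of these points can therefore lie in $V_N$, which means that $S_n(t)=-nt$ there. Consequently

$$N^{-1/p}\sup_{0<t\le1/2}\phi(t)|S_n(t)|\le M_N+\sup_{t\in V_N}N^{1-1/p}\,t\phi(t),\tag{4}$$

where an empty supremum is zero.

If $p<1$, the last term tends to zero by (3). If $p\ge1$, then for $t\in V_N$,

$$N^{1-1/p}\,t\phi(t)\le t\phi(t)^p\le\int_{V_N}\phi^p\longrightarrow0.$$

Now apply (4) with $n\le N<2n$. □

**Proof of Theorem 1.** We verify (3). If $p<1$, then (A1) for a single large $n$ bounds $t\phi(t)$ on $(0,\theta_n]$, and monotonicity bounds it on the rest of $(0,1/2]$. This gives both parts of (3).

Let $p\ge1$. Since $\int_0^{1/2}\phi^p\le1+\sum_{n\ge1}|V_n|$, it suffices to show that this series converges. For large $n$, condition (A2) gives

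$$\phi(t)\le n^{1/p}\,w(t)\,(n\log\log n)^{-1/2}\qquad(\theta_n\le t\le1/2).$$

So $w(t)^2>n\log\log n$ whenever $t\in V_n$ and $t\ge\theta_n$. Also, for large $n$, we have $\ell(t)\le2\log\log n$ on $[n^{-2},1/2]$. Using Markov's inequality for the part of $V_n$ below $\theta_n$, we obtain

$$|V_n|\le n^{-q_n/p}\int_0^{\theta_n}h^{-q_n}+n^{-2}+|\{2w^2/\ell>n\}|.$$

The three terms are summable: the first by (A3), and the last by (2). □

**Remark 1.** Condition (3) is also necessary for (1). If (1) holds, then $h>0$ on $(0,1)$, and the jump of $S_n$ at $\xi_n$ gives $1/h(\xi_n)\le2n\rho_h(\Gamma_n,I)=o(n^{1/p})$. The second Borel-Cantelli lemma then yields $Eh(\xi_1)^{-p}<\infty$. Moreover, $t/h(t)\le\rho_h(\Gamma_n,I)$ for $t$ below the smallest observation. □

**Remark 2.** In Bose's formulation one may also allow $\theta_n=0$ for large $n$. The argument for $p\ge1$ is unchanged. For $p<1$, (A2) and his assumption that $t^{1/2}w(t)$ increases near zero give $\phi(t)=O(t^{-1/2})$, so (3) still holds. □

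**Example 1.** Let $h(t)=t^\alpha$ with $\alpha\ge0$. For $1\le p<2$, (1) holds exactly when $\alpha<1/p$. For $0<p<1$, it holds exactly when $\alpha\le1$. □

## 3. A Strong Law for L-Statistics.

Let each $g_n$ be left continuous on $(0,1)$ and of bounded variation on compact subintervals. Its Stieltjes measure is given by $dg_n([a,b))=g_n(b)-g_n(a)$, and $d|g_n|$ denotes the total variation measure. Let $\xi_{n1}\le\cdots\le\xi_{nn}$ be the order statistics. Given constants $c_{ni}$, set $J_n=c_{ni}$ on $((i-1)/n,i/n]$ and

$$L_n=\frac1n\sum_{i=1}^nc_{ni}g_n(\xi_{ni}),\qquad\mu_n=\int_0^1g_nJ_n\,dt,\qquad B_{a,b}(t)=t^{-a}(1-t)^{-b}.$$

We keep Bose's labels for the hypotheses.

(C1) For some real $\gamma,\varepsilon$ and some constant $C$, we have $|J_n|\le CB_{\gamma,\varepsilon}$ on $(0,1)$ for all $n$.

(C3) For some $\delta>0$ and some $h\in\mathcal H^+\cup\mathcal H$ satisfying (3),

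$$\sup_n\int_0^1B_{\gamma,\varepsilon}B_{\delta,\delta}\,h\,d|g_n|<\infty.$$

Every $h$ in Theorem 1 satisfies (3). Bose also imposes a growth condition (C2) on $g_n$, which turns out to be unnecessary.

**THEOREM 2.** *Let $0<p<2$. Under (C1) and (C3), each $g_nJ_n$ is integrable, and*

$$L_n-\mu_n=o(n^{(1-p)/p})\quad\text{almost surely.}$$

□

The proof follows the approach of Shorack (1972) and Wellner (1977a), combining an integral representation with nearly linear bounds on $\Gamma_n$. Here those bounds come from Proposition 1.

**Proof.** Choose $0<\eta<1$ with $\eta\max(|\gamma|,|\varepsilon|)\le\delta$, and put $m(t)=\min(t,1-t)$. The letter $K$ denotes almost surely finite random constants that do not depend on $n$, $t$ or $u$. Any weight satisfying (3) is at least a positive multiple of $m$, so its distance $\rho_h(\Gamma_n,I)$ is finite for every $n$.

Apply Proposition 1 with exponent $1$ and weight $m^{1-\eta}$, and again with exponent $3/2$ and weight $m^{(2-\eta)/3}$. This gives

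$$|\Gamma_n(t)-t|\le Km(t)^{1-\eta},\qquad|\Gamma_n(t)-t|\le Kn^{-1/3}m(t)^{(2-\eta)/3}.$$

The first bound implies $\Gamma_n(t)\le Kt^{1-\eta}$. With $x=\Gamma_n(t)\vee n^{-1}$, the second implies $t\le x+Kx^{1/3}t^{(2-\eta)/3}$. One of these two summands is at least $t/2$, and hence $x\ge t^{1+\eta}/K$. Thus every $u\in(0,1)$ between $t$ and $\Gamma_n(t)$ satisfies

$$u\le Kt^{1-\eta},\qquad u\vee n^{-1}\ge t^{1+\eta}/K.\tag{5}$$

The same reasoning gives (5) with $1-u$ and $1-t$ in place of $u$ and $t$.

Evaluating (C1) at the midpoint of the interval $((i-1)/n,i/n]$ containing $u$ gives

$$|J_n(u)|\le C'(u\vee n^{-1})^{-\gamma}\,((1-u)\vee n^{-1})^{-\varepsilon}.$$

If $\gamma<0$, then (C1) forces $c_{n1}=0$, so $u\vee n^{-1}=u$ wherever $J_n(u)\ne0$. The corresponding statement holds at the other endpoint if $\varepsilon<0$. Whatever the signs of $\gamma$ and $\varepsilon$, (5) therefore yields

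$$|J_n(u)|\le KB_{\gamma,\varepsilon}(t)B_{\delta,\delta}(t)\qquad\text{for }u\in(0,1)\text{ between }t\text{ and }\Gamma_n(t).\tag{6}$$

Let $Q_n=\xi_{ni}$ on $((i-1)/n,i/n]$, so that $L_n=\int_0^1J_n\,g_n(Q_n)\,du$. Since $t<Q_n(u)$ exactly when $\Gamma_n(t)<u$,

$$g_n(Q_n(u))-g_n(u)=\int_0^1\big(1\{\Gamma_n(t)<u\}-1\{t<u\}\big)\,dg_n(t).$$

The integrand vanishes unless $u$ lies between $t$ and $\Gamma_n(t)$. By Tonelli's theorem and (6),

$$\int_0^1|J_n(u)|\,|g_n(Q_n(u))-g_n(u)|\,du\le K\rho_h(\Gamma_n,I)\int_0^1B_{\gamma,\varepsilon}B_{\delta,\delta}\,h\,d|g_n|.$$

The right side is finite and $J_n\,g_n(Q_n)$ is a step function, so $g_nJ_n$ is integrable. The left side bounds $|L_n-\mu_n|$, and the result follows from (C3) and Proposition 1. □

## References

Andersen, N. T., Giné, E. and Zinn, J. (1988). The central limit theorem for empirical processes under local conditions: the case of Radon infinitely divisible limits without Gaussian component. *Trans. Amer. Math. Soc.* **308**, 603–635.

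Birnbaum, Z. W. and Marshall, A. W. (1961). Some multivariate Chebyshev inequalities with extensions to continuous parameter processes. *Ann. Math. Statist.* **32**, 687–703.

Bose, A. (1996). *A Glivenko-Cantelli theorem and strong laws for L-statistics.* Technical Report 96-4, Department of Statistics, Purdue University.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, Lecture Notes in Math. **124**, 1–27.

James, B. R. (1975). A functional law of the iterated logarithm for weighted empirical distributions. *Ann. Probab.* **3**, 762–772.

Mason, D. M. (1981). Bounds for weighted empirical distribution functions. *Ann. Probab.* **9**, 881–884.

Pyke, R. and Shorack, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff-Savage theorems. *Ann. Math. Statist.* **39**, 755–771.

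Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

Shorack, G. R. (1972). Functions of order statistics. *Ann. Math. Statist.* **43**, 412–427.

Wellner, J. A. (1977a). A Glivenko-Cantelli theorem and strong laws of large numbers for functions of order statistics. *Ann. Statist.* **5**, 473–480.

Wellner, J. A. (1977b). A martingale inequality for the empirical process. *Ann. Probab.* **5**, 303–308.

Zähle, H. (2014). Marcinkiewicz-Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators. *Statistics* **48**, 951–964. arXiv:1301.0726.
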